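# Stability of large complex systems with heterogeneous relaxation and non-reciprocal interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that the linear system $\dot{\mathbf n}=-(A+\sqrt T J)\mathbf n$ of size $N$ is stable. Here $A$ is the diagonal matrix of intrinsic decay rates, and $J$ is a Gaussian matrix in which $J_{ij}$ and $J_{ji}$ have correlation $\tau\in(-1,1)$. For complex $J$ and every $N$, we express the joint law of the real parts of the eigenvalues exactly through the eigenvalues and eigenvectors of a deformed GUE matrix. We deduce that, for complex $J$, equal decay rates maximize the probability of stability at fixed mean rate. For real or complex $J$, and bounded rates with any limiting distribution $\mu$, we prove a large deviation principle of speed $N^2$ for the spectrum. We obtain the exponential rate of the probability of stability as a variational problem on the line. Finally, suppose that $\mu$ has a Hölder density on an interval, positive in its interior, and that the spectral edge is regular. Then this rate vanishes at the transition as the power $7/2$ of the distance by which the edge has crossed zero, with an explicit amplitude.

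## 1 Introduction

May [1] proposed to decide the stability of a large complex system by replacing its interactions with random numbers. Near an equilibrium the populations obey

$$\frac{d\mathbf n}{dt}=-B\,\mathbf n,\qquad B=A+\sqrt T\,J, \tag{1}$$

where $A=\mathrm{Diag}(a_1,\dots,a_N)$ contains the intrinsic decay rates. The system is stable when every eigenvalue of $B$ has positive real part. We write $\mathcal P_{\rm stable}$ for the probability of this event.

For equal rates and symmetric Gaussian $J$, this probability is of order $e^{-cN^2}$ above a critical strength $T_c$. The rate $c$ vanishes as $(T-T_c)^3$, so the transition is of third order [3, 4]. Mergny and Majumdar [2] kept $J$ symmetric and let the rates differ. They determined $T_c$ and, for equally spaced rates, the large deviations on the stable side; see also [5]. They left open the unstable side and the case of general rates.

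The interactions in May's article and in ecological models [6] are, however, not symmetric. With equal rates, the eigenvalues then form a planar Coulomb gas, whose large deviation principle is classical [7, 8]. Stability confines this gas to a half-plane [9, 10], a problem that has recently been solved explicitly [11, 12, 13]. With unequal rates, the typical spectrum is known [14, 15, 16]. To our knowledge, neither a large deviation principle for the whole spectrum nor the probability of stability in the unstable phase was known.

In this paper we treat heterogeneity and non-reciprocity together, for Gaussian $J$ with correlation $-1<\tau<1$ between opposite entries.

Our first result is an identity for complex $J$, valid at every $N$. It gives the real parts of the eigenvalues of $B$ in terms of the eigenvalues and eigenvectors of the deformed GUE used in [2]. It can be seen as a finite-$N$ form of the relation between limiting densities found by Ho [16]. Its starting point is a Schur decomposition of the kind used by Fyodorov and Khoruzhenko [17].

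The second result compares heterogeneous and homogeneous systems. For a given non-normal interaction matrix, well-chosen unequal rates can improve stability [18]. We prove that for complex Gaussian $J$, unequal rates always lower its probability at fixed mean rate.

The third result covers real and complex $J$ and bounded rates with any limiting distribution. It is a large deviation principle for the spectrum, together with a one-dimensional formula for the rate of $\mathcal P_{\rm stable}$. Here we rely on the asymptotics of spherical integrals in [19, 20].

Finally, under regularity assumptions on the distribution of the rates and on the edge, we show that the critical exponent is $7/2$ and we compute the amplitude. We claim no novelty for the specialization of any of these results to equal rates.

Section 2 defines the model and states the theorems. Section 3 proves the two finite-$N$ results. Section 4 proves the large deviation principle, and Section 5 reduces the stability problem to the line. Section 6 treats the transition and the flat initial condition of [2]. Two auxiliary results are proved in the Appendices.

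## 2 The heterogeneous May model with non-reciprocal interactions

### 2.1 The model

Let $\beta=1$ for real matrices and $\beta=2$ for complex ones. We write $\|X\|^2=\mathrm{Tr}\,X^*X$ for matrices and $|v|$ for the Euclidean norm of a vector. Either norm divided by $\sqrt N$ is written $\|\cdot\|_N$. The Vandermonde product is $\Delta$.

Fix $T>0$ and $\tau\in(-1,1)$, and set

$$B=A+\sqrt s\,W+\sqrt t\,W',\qquad s=\frac{1+\tau}2T,\qquad t=\frac{1-\tau}2T .$$

The matrices $W=W^*$ and $W'=-W'^*$ are independent, each with density proportional to $\exp(-\frac{\beta N}4\|\cdot\|^2)$. This is Eq. (1) with $\mathbb E|J_{ij}|^2=1/N$ and $\mathbb E J_{ij}J_{ji}=\tau/N$ for $i\ne j$.

In all asymptotic statements we assume the following.

**(A)** The $a_i$ are real, $|a_i|\le K$ for a fixed $K$, and $\frac1N\sum_i\delta_{a_i}\to\mu$.

### 2.2 The resolvent and the HCIZ integral

*The deformed GUE.* Let $M=A+\sqrt T\,W$ with $\beta=2$, and let $g_0(\xi)=\int\mu(da)/(\xi-a)$. We use the following standard facts [21, 22].

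The operator norm of $M$ is bounded with probability tending to one. The spectral measure of $M$ converges in probability to a density $\rho_T$, with resolvent $g$ and lower edge $b_-$. The function $\omega(z)=z-Tg(z)$ is continuous on the closed upper half-plane, and

$$\omega+Tg_0(\omega)=z,\qquad \rho_T=\frac{\mathrm{Im}\,\omega}{\pi T}\ \text{ on }\mathbb R,\qquad T\int\frac{\mu(da)}{|\omega-a|^2}\le1 . \tag{2}$$

The inequality is an equality at real points where $\rho_T>0$. Moreover, in probability and locally uniformly for $\mathrm{Im}\,z>0$,

$$\frac1N\sum_j\Big|(z-M)^{-1}_{jj}-\frac1{\omega(z)-a_j}\Big|^2\to0 . \tag{3}$$

Define

$$X(b)=\tau b+(1-\tau)\,\mathrm{Re}\,\omega(b),\qquad x_-(T)=X(b_-). \tag{4}$$

Ho [16] proved that $X$ is increasing and that $x_-(T)$ is the left end of the support of the limiting (Brown) measure of $B$.

*The Harish-Chandra–Itzykson–Zuber (HCIZ) integral.* Let $U$ be Haar distributed on the orthogonal or unitary group, and put $d_i=(U^*AU)_{ii}$. For $\theta\in\mathbb R^N$ set

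$$L_N(\theta)=\frac2{\beta N^2}\ln\mathbb E\,e^{\frac{\beta N}2\theta\cdot d}.$$

We identify vectors with step functions on $(0,1)$, and laws on $\mathbb R$ with their quantile functions. For functions, $\|\cdot\|$ is the norm of $L^2(0,1)$. We use two theorems.

**(S1)** [19, 20] If $\theta^N\to\theta$ in $L^1$, then $L_N(\theta^N)\to L(\theta)$. The limit depends only on $\mu$ and the law of $\theta$, and is the same for $\beta=1,2$.

**(S2)** [20, Theorem 1.1] The empirical measure of the $d_i$ satisfies a large deviation principle with speed $\beta N^2/2$ and rate $L^*(d)=\sup_\theta\{\langle\theta,d\rangle-L(\theta)\}$.

Like $L_N$, the functional $L$ is convex and $K$-Lipschitz in $L^1$.

### 2.3 Main results

**Theorem 1.** *Let $\beta=2$, and let $N$ and the real diagonal matrix $A$ be arbitrary. Let $b_i$ and $u_i$ be the eigenvalues and unit eigenvectors of $M$. Let $\zeta_i$ be centered Gaussians of variance $st/(TN)$, independent of each other and of $M$. Then the real parts of the eigenvalues of $B$ have, as an unordered collection, the same law as*

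$$x_i=\frac{1+\tau}2\,b_i+\frac{1-\tau}2\,\langle u_i,Au_i\rangle+\zeta_i,\qquad i=1,\dots,N. \tag{5}$$

**Theorem 2.** *Let $\beta=2$ and $\bar a=\frac1N\sum_i a_i$. For every $N$,*

$$\mathcal P_{\rm stable}(A)\le\mathcal P_{\rm stable}(\bar a I),$$

*with equality only if $A=\bar aI$.*

Write $z=x+iy$, let $x_\nu$ be the quantile function of the real part under a measure $\nu$, and put

$$\Sigma(\nu)=\iint\ln|z-z'|\,\nu(dz)\nu(dz'),\qquad C_0=\frac1{2T}\int a^2\mu(da)+\frac12\ln T-\frac34,$$

$$G(x)=\inf_{\theta\in L^2}\Big\{L(\theta)+\frac T{2st}\|s\theta-x\|^2\Big\}.$$

**Theorem 3.** *Assume (A), with $\beta=1$ or $2$. The empirical eigenvalue measure of $B$ satisfies a large deviation principle in the weak topology, with speed $\beta N^2/2$ and good rate function*

$$\mathcal I(\nu)=\int\Big(\frac{x^2}{2s}+\frac{y^2}{2t}\Big)d\nu-\Sigma(\nu)-G(x_\nu)+C_0 .$$

*The rate is $+\infty$ if $\nu$ has infinite second moment, or if $\beta=1$ and $\nu$ is not invariant under conjugation.*

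**Theorem 4.** *Assume (A). The limit*

$$\Phi_+(\mu,T)=-\lim_{N\to\infty}\frac2{\beta N^2}\ln\mathcal P_{\rm stable}$$

*exists and is the same for $\beta=1,2$. It is the minimum of $\mathcal I$ over measures on $\{x\ge0\}$. With $b\vee r=\max(b,r)$, it is also given by*

$$\Phi_+=C_0+\min_{b}\ \max_{|r|\le tK/s}\Big\{\frac{\|b\|^2}{2t}-\Sigma(b)-\frac{s}{2tT}\|b\vee r\|^2-L\Big(\frac{b\vee r}T\Big)\Big\}, \tag{6}$$

*where $b$ runs over laws on $\mathbb R$ with finite second moment. We have $\Phi_+>0$ if and only if $x_-(T)<0$. Finally, $\Phi_+(\mu,T)\ge\Phi_+(\delta_{\bar a},T)$, where $\bar a$ is the mean of $\mu$.*

For the last theorem we need a regularity assumption.

**(B)** The measure $\mu$ has a density on $[a_-,a_+]$ that is Hölder continuous on this interval and positive in its interior. The strength $T_c$ satisfies $x_-(T_c)=0$ and $1<T_c\int(a-a_-)^{-2}\mu(da)\le\infty$.

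For $T$ near $T_c$, define $\xi_*<a_-$ and the moments $m_k$ by

$$m_k=\int\frac{\mu(da)}{(a-\xi_*)^k},\qquad Tm_2=1 .$$

Set $\gamma=\tau+(1-\tau)\dfrac{m_2m_4}{2m_3^2}$. By the Cauchy–Schwarz inequality, $\gamma\ge(1+\tau)/2>0$.

**Theorem 5.** *Assume (A) and (B). As $T\to T_c$ through values with $x_-(T)<0$,*

$$\Phi_+(\mu,T)\sim\frac{16}{105\,\pi\,(1-\tau)\,(\gamma T_c)^{5/2}\sqrt{m_3}}\ |x_-(T)|^{7/2}, \tag{7}$$

*where $\gamma$ and $m_3$ are evaluated at $T_c$. Moreover $x_-'(T)=-\tau m_1-(1-\tau)m_2^2/(2m_3)$. If this derivative is nonzero at $T_c$, as it always is for $\tau\ge0$, then $\Phi_+$ vanishes as $|T-T_c|^{7/2}$.*

## 3 Relaxation rates and the deformed GUE

### 3.1 The joint law

Write the Schur decomposition as $B=U(Z+R)U^*$. For $\beta=2$ the matrix $Z$ is diagonal. For $\beta=1$ it is block diagonal, with a $2\times2$ block for each pair of non-real eigenvalues. The matrix $R$ lies strictly above the blocks.

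The Jacobian is $dB\propto\Delta_0(Z)^\beta\,dZ\,dR\,dU$, where $\Delta_0$ is the product of the distances between eigenvalues of different blocks [23, 24]. For $\beta=1$ the constant depends on the number of real eigenvalues, but only through a factor $e^{O(N\ln N)}$.

Put $A'=U^*AU$ and let $A_Z$ be its block-diagonal part. An entry $R_{ij}=2h$ contributes $\frac{\beta N}2(|h-A'_{ij}|^2/s+|h|^2/t)$ to the Gaussian exponent. Integrating it out leaves $\exp(-\frac{\beta N}{2T}|A'_{ij}|^2)$. With $Z_\pm=(Z\pm Z^*)/2$, the density of $(Z,U)$ is therefore proportional to

$$\Delta_0(Z)^\beta\exp\Big\{-\frac{\beta N}4\Big[\frac{\|Z_+-A_Z\|^2}s+\frac{\|Z_-\|^2}t+\frac{|a|^2-\|A_Z\|^2}T\Big]\Big\}. \tag{8}$$

The last term uses that $A$ is self-adjoint: the entries above the blocks carry exactly half of the squared norm outside the blocks.

*Proof of Theorem 1.* Here $Z=\mathrm{Diag}(x+iy)$ and $A_Z=\mathrm{Diag}(d)$.

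Fix $x$ and expand $\Delta(x+y)=\sum_kp_k(y)$ into homogeneous parts of degree $k$. The polynomial $\Delta$ is harmonic, so each $p_k$ is harmonic. Homogeneous harmonic polynomials of different degrees are orthogonal on spheres. Since $\Delta(x+iy)=\sum_ki^kp_k(y)$, it follows that

$$\int|\Delta(x+iy)|^2e^{-N|y|^2/2t}\,dy=\int\Delta(b)^2e^{-N|b-x|^2/2t}\,db .$$

By Eq. (8), the law of $x$ is thus a marginal of the law of $(x,b,U)$ with density proportional to

$$\Delta(b)^2\exp\Big\{-\frac N2\Big[\frac{|x-d|^2}s+\frac{|b-x|^2}t+\frac{|a|^2-|d|^2}T\Big]\Big\}.$$

Completing the square in $x$ turns the bracket into

$$\frac T{st}\Big|x-\frac{sb+td}T\Big|^2+\frac1T\big\|U\,\mathrm{Diag}(b)\,U^*-A\big\|^2 .$$

By Weyl's integration formula, $U\,\mathrm{Diag}(b)\,U^*$ has the law of $M$, and $d_i=\langle u_i,Au_i\rangle$. Given $(b,U)$, the vector $x$ is Gaussian as in Eq. (5). ∎

### 3.2 Heterogeneity lowers the probability of stability

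For $\beta=2$, let $\mathbb E_\theta$ denote the expectation under the law proportional to $e^{N\theta\cdot d}dU$. Given $b$, the eigenvectors of $M$ have this law with $\theta=b/T$. Appendix A proves the following properties.

**Lemma 1.**

1. *If $\theta_i\le\theta_j$, then $\mathbb E_\theta d_i\le\mathbb E_\theta d_j$.*
2. *The function $\Delta(\theta)e^{N^2L_N(\theta)}$ is log-concave on $\{\theta_1<\dots<\theta_N\}$.*
3. *For $0<\delta<1$, the event $\max_i|d_i-\mathbb E_\theta d_i|\le2K\delta$ has probability at least $(\delta/e)^N$ under $\mathbb E_\theta$.*

*Proof of Theorem 2.* Let $\ell(v)=\ln\mathbb P(v+\zeta_1>0)$. The quantity $1+\frac{st}{TN}\ell''(v)$ is the variance of a standard Gaussian conditioned on a half-line, so it lies in $(0,1)$. In particular $\ell$ is strictly concave.

Put $d_i^0=d_i-\bar a$ and $v_i=(sb_i+t\bar a)/T$, and define $\phi_i=b_i+\frac tN\ell'(v_i)$. By the bound on $\ell''$, both $\phi_i$ and $b_i-\phi_i$ are increasing functions of $b_i$. Bounding $\ell$ by its tangent gives

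$$\mathbb P(\min_ix_i>0\mid b)=\mathbb E_{b/T}\,e^{\sum_i\ell(v_i+td_i^0/T)}\le e^{\sum_i\ell(v_i)}\ \frac{\mathbb E\,e^{N\phi\cdot d^0/T}}{\mathbb E\,e^{Nb\cdot d^0/T}} .$$

The inequality is strict unless $d^0=0$ almost surely, that is, unless $A=\bar aI$.

By Jensen's inequality, the logarithm of the last ratio is at most

$$-\frac NT\sum_i(b_i-\phi_i)\,\mathbb E_{\phi/T}\,d_i^0 .$$

By Lemma 1(1), the two sequences in this sum are ordered in the same way. The second one sums to zero. Chebyshev's sum inequality shows that the ratio is at most $1$. Hence

$$\mathcal P_{\rm stable}(A)\le\mathbb E\exp\mathrm{Tr}\,\ell\Big(\frac{s(A+\sqrt TW)+t\bar a}T\Big).$$

Keep the number $\bar a$ fixed on the right. The trace of a concave function is concave, so by Prékopa's theorem [25] the right side is log-concave in $(a_1,\dots,a_N)$. It is also symmetric. It is therefore at most its value at $(\bar a,\dots,\bar a)$, which is $\mathcal P_{\rm stable}(\bar aI)$ by Theorem 1. ∎

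## 4 The Coulomb gas and the large deviation principle

### 4.1 The density of the eigenvalues

For $\beta=1$, write a $2\times2$ block of $Z$ as

$$xI+\begin{pmatrix}v_1&v_2\\v_2&-v_1\end{pmatrix}+w\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Its eigenvalues are $x\pm iy$ with $y^2=w^2-|v|^2$. Let $v^0$ describe the traceless part of the corresponding block of $A_Z$, so that $|v^0|\le K$. After the change of variable from $w$ to $y>0$, all dependence on $v$ and $v^0$ in Eq. (8) is contained in

$$y\int_{\mathbb R^2}\exp\Big\{-\frac{NT}{2st}\Big|v-\frac tTv^0\Big|^2\Big\}\frac{dv}{\sqrt{y^2+|v|^2}} .$$

This lies between $cy/(N(1+y))$ and $Cy$. The factors $y$ complete $\Delta_0$ to $|\Delta(z)|$.

Let $\Pi$ average the two coordinates of each conjugate pair, with $\Pi=I$ for $\beta=2$. Set $\alpha=t/(sT)$ and

$$G_N(z)=\frac2{\beta N^2}\ln\mathbb E\exp\Big\{\frac{\beta N}2\Big(\frac{x\cdot d}s-\frac\alpha2|\Pi d|^2\Big)\Big\}.$$

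With $\hat\nu$ the empirical measure, the density of the eigenvalues is

$$|\Delta(z)|^\beta\exp\Big\{-\frac{\beta N^2}2\Big[\int\Big(\frac{x^2}{2s}+\frac{y^2}{2t}\Big)d\hat\nu-G_N(z)+C_0+o(1)\Big]+O\Big(\sum_i|y_i|\Big)\Big\}, \tag{9}$$

with errors uniform in $z$. The reference measure is Lebesgue measure on $\mathbb C^N$ for $\beta=2$. For $\beta=1$ it is Lebesgue measure on the union of the spaces $\mathbb R^k\times\mathbb C_+^l$ with $k+2l=N$.

To identify $C_0$, note that the normalization of Eq. (8) does not involve $A$. It depends on $\tau$ only through a factor $e^{O(N)}$. Indeed, the integral over $R$ produces the density at zero of the entries below the blocks, and these have variance $T/N$ for every $\tau$. The normalization can thus be read from the Ginibre ensembles [23, 24], where it is $\exp\{-\frac{\beta N^2}2(\frac12\ln T-\frac34)+O(N\ln N)\}$.

**Lemma 2.** *Order the eigenvalues by real part, keeping conjugates adjacent. If $x^N\to x\in L^2$ in $L^1$, then $G_N\to G(x)$. The functional $G$ is $K/s$-Lipschitz in $L^1$.*

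*Proof.* We have $G(x)=\inf_\eta\{L(x/s-\eta)+\|\eta\|^2/2\alpha\}$, which gives the Lipschitz bound.

For a continuous $\eta$ on $[0,1]$, put $\eta^N=\Pi(\eta(i/N))_i$. Then $\eta^N\to\eta$ uniformly, and

$$-\frac\alpha2|\Pi d|^2\le-\eta^N\cdot d+\frac{|\eta^N|^2}{2\alpha}.$$

By (S1) and the density of continuous functions in $L^2$, we get $\limsup G_N\le G(x)$.

In the other direction, $|\Pi d|\le|d|$. The vector $d$ is exchangeable, so replacing it by its increasing rearrangement costs at most a factor $N!$. By (S2),

$$\liminf G_N\ge\sup_d\Big\{\frac{\langle x,d\rangle}s-\frac\alpha2\|d\|^2-L^*(d)\Big\},$$

where $d$ is increasing. By the rearrangement inequality, the supremum is unchanged if $d$ runs over all of $L^2$. Since $L$ is convex and continuous, Fenchel duality identifies it with $G(x)$. ∎

### 4.2 Proof of Theorem 3

We now follow the Laplace method of [7]. Let $\mathcal K_S=\{\nu:\int|z|^2d\nu\le S\}$. This set is weakly compact, and on it weak convergence implies $L^1$ convergence of $x_\nu$. By Lemma 2, $G$ is continuous on $\mathcal K_S$ and $G_N-G\to0$ uniformly there. Since $\mathcal I(\nu)\ge c\int|z|^2d\nu-C$ and $\mathcal I$ is lower semicontinuous on each $\mathcal K_S$, the rate function is good.

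*Upper bound.* We have $\sum_i|z_i|^2\le\|B\|^2$, so $\mathbb P(\hat\nu\notin\mathcal K_S)\le e^{-cSN^2}$ for large $S$. The configurations with $\hat\nu\in\mathcal K_S$ have reference measure $e^{O(N)}$.

Define $\mathcal I_\delta$ by replacing $\ln|z-z'|$ with $\ln\max(|z-z'|,\delta)$. For a closed set $\mathcal F$, Eq. (9) gives

$$\limsup\frac2{\beta N^2}\ln\mathbb P(\hat\nu\in\mathcal F\cap\mathcal K_S)\le-\inf_{\mathcal F\cap\mathcal K_S}\mathcal I_\delta .$$

The $\mathcal I_\delta$ are lower semicontinuous on this compact set and increase to $\mathcal I$ as $\delta\to0$, so their infima converge. Letting $S\to\infty$ proves the upper bound.

*Lower bound.* Let $\mathcal I(\nu)<\infty$. Restrict $\nu$ to a large centered disc and normalize it. Then convolve it with the uniform law on a disc of radius $\delta$, and translate it by $2\delta$ to the right. The quadratic term and $G$ converge under these approximations. The energy $\Sigma$ converges under the restriction. It does not decrease under the convolution, because it is concave and translation invariant. We may therefore assume that $\nu$ has a bounded density and compact support.

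For $\beta=2$, draw $N$ independent points from $\nu$. For $\beta=1$, draw $\lfloor N/2\rfloor$ points from $2\nu|_{\mathbb C_+}$ and add their conjugates; if $N$ is odd, add one point uniform in $[1,2]$.

By the law of large numbers, $\hat\nu\to\nu$ and $N^{-2}\ln|\Delta(z)|^2\to\Sigma(\nu)$ in probability. The sampling density is at most $e^{CN}$. So the configurations on which these convergences hold have reference measure at least $e^{-CN}/2$. Integrating Eq. (9) over them proves the lower bound. ∎

If $\nu$ is carried by $\{x\ge0\}$, every configuration just constructed is stable. Together with the upper bound, this gives

$$-\frac2{\beta N^2}\ln\mathcal P_{\rm stable}\to\min\{\mathcal I(\nu):\nu(x\ge0)=1\}. \tag{10}$$

Averaging $\nu$ with its conjugate preserves the quadratic term and $x_\nu$, and does not decrease $\Sigma$. The minimum is thus the same for both values of $\beta$. From now on we take $\beta=2$.

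## 5 The probability of stability as a problem on the line

We use Theorem 1 and condition on the ordered eigenvalues $b$ of $M$. For $r\in\mathbb R$, put

$$b^r=b\vee r,\qquad \lambda=\frac{b^r-b}t,\qquad F_b(r)=\frac1N\#\{i:b_i\le r\}.$$

Let $Q_r$ be the conditional law of $(U,x)$ tilted by $e^{N\lambda\cdot x}$. A Gaussian integration gives its normalization:

$$\Lambda_b(r):=\frac1{N^2}\ln\mathbb E[e^{N\lambda\cdot x}\mid b]=\frac s{2tT}\big(\|b^r\|_N^2-\|b\|_N^2\big)+L_N(b^r/T)-L_N(b/T). \tag{11}$$

Under $Q_r$, the matrix $U$ has the law $\mathbb E_{b^r/T}$, and $x=(sb^r+td)/T+\zeta$ with $\zeta$ as before. The tilt thus merges all eigenvalues below $r$ into one degenerate level.

Let $w_b(r)=\min_i\mathbb E_{Q_r}x_i$. By Lemma 1(1), this minimum is attained at every $i$ with $b_i\le r$. Differentiating the definition of $\Lambda_b$ gives

$$\Lambda_b(r)=\frac1t\int_{-\infty}^rF_b(r')\,w_b(r')\,dr' . \tag{12}$$

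The function $w_b$ is continuous, and constant for $r\le b_1$. It is strictly increasing for $r>b_1$: when exactly $k$ eigenvalues lie below $r$, its derivative is $\frac N{tk}\mathrm{Var}_{Q_r}(x_1+\dots+x_k)$. For $r\ge b_1$ we also have $|w_b(r)-sr/T|\le tK/T$.

**Lemma 3.** *The minimum of $\Lambda_b$ is attained at some $|r|\le tK/s$. For $N\ge2$,*

$$-CN\ln N-C\sum_i|b_i|\ \le\ \ln\mathbb P(\min_ix_i>0\mid b)-N^2\min\Lambda_b\ \le\ 0 .$$

*Proof.* The upper bound is Markov's inequality, since $\lambda\ge0$.

If $w_b(b_1)\ge0$, then $b_1\ge-tK/s$ and we take $r=-tK/s$, so that $\lambda=0$. Otherwise we take for $r$ the zero of $w_b$, which satisfies $|r|\le tK/s$. In both cases $r$ minimizes $\Lambda_b$ by Eq. (12). Also, $\bar x=\mathbb E_{Q_r}x$ satisfies $\bar x\ge0$ and $\lambda\cdot\bar x=0$.

Consider the event that $|d_i-\mathbb E_{Q_r}d_i|\le1/N$ and $1/N<\zeta_i<2/N$ for all $i$. By Lemma 1(3), it has $Q_r$-probability at least $e^{-CN\ln N}$. On it, $0<x_i-\bar x_i<3/N$ for all $i$. So all $x_i$ are positive and $N\lambda\cdot x\le3\sum_i\lambda_i$. Undoing the tilt gives the lower bound. ∎

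*Proof of Theorem 4.* The existence of the limit and the first formula are Eq. (10). With the standard GUE normalization, the density of $b$ is

$$\Delta(b)^2\exp\Big\{-N^2\Big[\frac{\|b\|_N^2}{2T}-L_N(b/T)+C_0+o(1)\Big]\Big\}. \tag{13}$$

Multiply it by $e^{N^2\min\Lambda_b}$, as Lemma 3 allows. The terms $L_N(b/T)$ cancel, and $\frac1{2T}+\frac s{2tT}=\frac1{2t}$. The exponent is then the discrete form of Eq. (6).

The Laplace argument of Section 4.2 applies on the line, for three reasons. The potentials $\frac{b^2}{2t}-\frac s{2tT}(b\vee r)^2$ are at least $b^2/2T-C$ for $|r|\le tK/s$. The convergence in (S1) is uniform under a bound on the second moment. Finally, apart from $\Sigma$, the maximum in Eq. (6) is weakly lower semicontinuous under such a bound and continuous in $L^2$. This proves Eq. (6).

We next identify the stable phase. By Eqs. (2) and (3),

$$\frac1N\sum_i\frac{d_i}{z-b_i}=\frac1N\mathrm{Tr}\,A(z-M)^{-1}\to zg-Tg^2-1 .$$

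Stieltjes inversion gives $\frac1N\sum_id_i\delta_{b_i}\to(2\,\mathrm{Re}\,\omega(b)-b)\rho_T(b)\,db$. Hence, for continuous $\varphi$, the sum $\frac1N\sum_i\varphi(b_i)x_i$ converges in probability to $\int\varphi X\rho_T$. Since $|d_i|\le K$, so does its conditional mean given $b$. By Jensen's inequality, with probability tending to one and locally uniformly in $r$,

$$\Lambda_b(r)\ge\frac1t\int(r-b')_+X(b')\rho_T(b')\,db'-o(1). \tag{14}$$

If $x_-(T)\ge0$, the integral is nonnegative, and Lemma 3 gives $\Phi_+=0$.

If $x_-(T)<0$, choose a smooth compactly supported $\varphi\ge0$ with $\int\varphi X\rho_T<0$. Stability forces

$$\frac1{NT}\mathrm{Tr}\,\varphi(M)(sM+tA)+\frac1N\sum_i\varphi(b_i)\zeta_i\ge0 .$$

The first term is a $CN^{-1/2}$-Lipschitz function of $M$ with a negative limit. The second is conditionally centered Gaussian with variance $O(N^{-2})$. Gaussian concentration gives $\Phi_+>0$.

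The comparison with $\delta_{\bar a}$ follows from Theorem 2. ∎

## 6 Behavior near the critical strength

We assume (B) and write $\epsilon=-x_-(T)>0$. Since $\Phi_+$ depends on the rates only through $\mu$, we take $a_j$ to be the $(j-\frac12)/N$ quantile of $\mu$. By Eq. (12), we need $F_b$ and $w_b$ near the edge. We need them not only for typical $b$, but outside an event whose probability is negligible compared with $\mathcal P_{\rm stable}$.

### 6.1 The edge

Under (B) we have $\omega(b_-)=\xi_*$ and $b_-=\xi_*-Tm_1$ [22]. Thus $x_-(T)=\xi_*-\tau Tm_1$. Differentiating $Tm_2=1$ gives $\xi_*'=-m_2^2/(2m_3)$, and the formula for $x_-'$ in Theorem 5 follows.

Near $\xi_*$, the first equation in (2) reads

$$z-b_-=-Tm_3(\omega-\xi_*)^2-Tm_4(\omega-\xi_*)^3+O(|\omega-\xi_*|^4).$$

Inverting it gives $\omega(b_-+h)=\xi_*+i\sqrt{h/(Tm_3)}+\frac{m_2m_4}{2m_3^2}h+O(h^{3/2})$ for small $h>0$. Therefore, uniformly for $T$ near $T_c$,

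$$\rho_T(b_-+h)=\kappa\sqrt h+O(h^{3/2}),\qquad X(b_-+h)=-\epsilon+\gamma h+O(h^{3/2}),\qquad \kappa=\frac1{\pi T^{3/2}\sqrt{m_3}} . \tag{15}$$

### 6.2 An identity for the degenerate level

Let $M^r=U\,\mathrm{Diag}(b^r)\,U^*$, and let $P$ project onto the columns of $U$ with $b_i\le r$. The next lemma uses a Schwinger–Dyson equation in the eigenvalues of the external field, in the spirit of [26].

**Lemma 4.** *Let $(T,r)$ be close to $(T_c,b_-(T_c))$, with $r>b_-(T)$. Then*

$$F_b(r)\,|w_b(r)-X(r)|\le C\,\mathbb E_{Q_r}\big[\|\mathrm{diag}\,P\|_N\,\|\mathrm{diag}\,M^r-a\|_N\big]+\delta_N .$$

*The constant $C$ is independent of $T,r,b,N$. For fixed $(T,r)$, the error $\delta_N$ tends to zero and does not depend on $b$.*

*Proof.* Under $Q_r$, the matrix $U$ has density proportional to $\exp(\frac NT\mathrm{Tr}\,M^rA)$. Invariance of Haar measure under $U\mapsto e^{hY}U$ gives

$$\mathbb E_{Q_r}\Big[[Y,P]_{lj}+\frac NTP_{lj}\,\mathrm{Tr}\big([Y,M^r]A\big)\Big]=0 .$$

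This holds for anti-Hermitian $Y$, and hence for all $Y$ by linearity. Take for $Y$ the matrix unit at position $(l,j)$, and write $p_j=\mathbb E_{Q_r}P_{jj}\in[0,1]$. We get

$$\mathbb E_{Q_r}[M^r_{jl}P_{lj}]=\frac TN\,\frac{p_j-p_l}{a_j-a_l}\qquad(l\ne j).$$

The diagonal of the relation $M^rP=rP$ now gives

$$(r-a_j)p_j-\frac TN\sum_{l\ne j}\frac{p_j-p_l}{a_j-a_l}=\mathbb E_{Q_r}[(M^r_{jj}-a_j)P_{jj}]. \tag{16}$$

Put $d_*=2\,\mathrm{Re}\,\omega(r)-r$. Appendix B constructs a function $f$, bounded uniformly in $(T,r)$, such that

$$(r-a_j)f(a_j)-\frac TN\sum_{l\ne j}\frac{f(a_j)+f(a_l)}{a_j-a_l}=d_*-a_j+e_j,\qquad\frac1N\sum_j|e_j|\to0 . \tag{17}$$

Multiply Eq. (16) by $f(a_j)/N$ and sum over $j$. By Eq. (17), up to an error $\frac1N\sum_j|e_j|$, the left side becomes

$$\frac1N\sum_jp_j(d_*-a_j)=F_b(r)\,d_*-\frac1N\sum_{b_i\le r}\mathbb E_{Q_r}d_i=\frac Tt\,F_b(r)\big(X(r)-w_b(r)\big).$$

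The Cauchy–Schwarz inequality bounds the right side. ∎

### 6.3 Rigidity near the edge

In the rest of the proof, $N\to\infty$ first and $T\to T_c$ afterwards; $o(1)$ refers to this double limit. Put $r_u=b_-+u\epsilon$.

**Lemma 5.** *Fix $R>0$. There is a set $\mathcal B$ with $\mathbb P(b\notin\mathcal B)\le4e^{-RN^2\epsilon^{7/2}}$ such that, for each fixed $u>0$ and uniformly in $b\in\mathcal B$:*

1. *$F_b(r_u)=\big(\frac23\kappa u^{3/2}+o(1)\big)\epsilon^{3/2}$.*
2. *If also $\min\Lambda_b\ge-R\epsilon^{7/2}$, then $w_b(r_u)=(\gamma u-1+o(1))\,\epsilon$.*

*Proof.* Constants may depend on $u$ and $R$.

*The set $\mathcal B$.* Let $\mathcal T$ be the set of Hermitian matrices $M'$ with the following three properties:

- $\|\mathrm{diag}\,M'-a\|_N\le\epsilon^2$;
- $\|\mathrm{diag}\,(z-M')^{-1}\|_N^2\le2/T$ whenever $|\mathrm{Re}\,z-b_-|\le1$ and $\epsilon\le\mathrm{Im}\,z\le1$;
- the ordered spectrum is within $\delta'_N$ of the quantile function of $\rho_T$ in $L^2$.

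If $\delta_N'\to0$ slowly enough, Eqs. (2) and (3) give $\mathbb P(M\in\mathcal T)\ge\frac12$ for large $N$. Let $D(\cdot)$ be the distance to $\mathcal T$ in $\|\cdot\|_N$. Gaussian concentration gives $\mathbb P(D(M)>h)\le e^{-N^2h^2/2T}$, so $\mathbb E\,e^{N^2D(M)^2/4T}\le2$. Outside probability $2e^{-RN^2\epsilon^{7/2}}$ we therefore have

$$\mathbb E\big[e^{N^2D(M)^2/4T}\mid b\big]\le e^{RN^2\epsilon^{7/2}} . \tag{18}$$

For strictly ordered vectors, write $b_{ij}=b_j-b_i$ and

$$\Gamma(b,b')=\frac{\|b-b'\|_N^2}{4T}+\frac1{N^2}\sum_{i<j}\ln\frac{(b_{ij}+b'_{ij})^2}{4\,b_{ij}b'_{ij}} .$$

By Eq. (13) and Lemma 1(2), the density $p$ of $b$ is $\Delta(b)e^{-N|b|^2/2T}$ times a log-concave function. Hence $p(\frac{b+b'}2)^2\ge p(b)p(b')e^{N^2\Gamma(b,b')}$. As in Maurey's argument [27], the Prékopa–Leindler inequality yields, for any two sets of ordered vectors,

$$\mathbb P(\mathcal S)\,\mathbb P(\mathcal S')\le\exp\Big(-N^2\inf_{\mathcal S\times\mathcal S'}\Gamma\Big).$$

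So outside probability $2e^{-RN^2\epsilon^{7/2}}$, some $M'\in\mathcal T$ has a spectrum $b'$ with

$$\Gamma(b,b')\le R\epsilon^{7/2}. \tag{19}$$

Let $\mathcal B$ be the set on which both (18) and (19) hold.

*Proof of (1).* Rescale by $\mathsf b(v)=(b_{\lceil vN\epsilon^{3/2}\rceil}-b_-)/\epsilon$, and define $\mathsf b'$ in the same way. By Eq. (15), $\mathsf b'$ converges to $\mathsf b_0(v)=(3v/2\kappa)^{2/3}$ locally uniformly on $(0,\infty)$.

In these variables, Eq. (19) gives $\int(\mathsf b-\mathsf b')^2dv\le4TR$. It also bounds the double integral of the logarithmic term by $R\epsilon^{1/2}$. The first bound and monotonicity make $\mathsf b$ locally bounded. By Helly's theorem, along any sequence it has a subsequence with a limit $\mathsf b_\infty$.

The logarithmic term is nonnegative and vanishes only when the two increments agree. By Fatou's lemma, $\mathsf b_\infty-\mathsf b_0$ is therefore almost everywhere constant. It also belongs to $L^2(0,\infty)$, so it is zero. Inverting $\mathsf b\to\mathsf b_0$ proves (1).

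*Proof of (2).* Put $r=r_u$ and $E=|w_b(r)-X(r)|$. By Eqs. (15) and (19),

$$\|b^r-b\|_N\le\|(r-b')_+\|_N+\|b-b'\|_N\le C\epsilon^{7/4}.$$

With (1) and the Cauchy–Schwarz inequality, this gives $\frac1N\sum_i\lambda_i\le C\epsilon^{5/2}$. Since $|X(r)|\le C\epsilon$, the relative entropy of $Q_r$ with respect to the untilted conditional law satisfies

$$\frac{\mathrm{Ent}(Q_r)}{N^2}=w_b(r)\,\frac1N\sum_i\lambda_i-\Lambda_b(r)\le C\epsilon^{5/2}(\epsilon+E).$$

The entropy inequality and Eq. (18) give $\frac1{4T}\mathbb E_{Q_r}D(M)^2\le N^{-2}\mathrm{Ent}(Q_r)+R\epsilon^{7/2}$. Write $D_r=D(M^r)$. Since $D_r\le D(M)+\|b^r-b\|_N$, we obtain

$$\mathbb E_{Q_r}D_r^2\le C\epsilon^{5/2}(\epsilon+E). \tag{20}$$

We now bound the two norms in Lemma 4. The definition of $\mathcal T$ gives $\|\mathrm{diag}\,M^r-a\|_N\le\epsilon^2+D_r$.

Next, $P\le h^2((M^r-r)^2+h^2)^{-1}$, so $P_{jj}\le h\,|(r+ih-M^r)^{-1}_{jj}|$. The resolvent at height $h$ is $h^{-2}$-Lipschitz in the matrix. Thus $\|\mathrm{diag}\,P\|_N\le Ch+D_r/h$ for $\epsilon\le h\le1$. Taking $h=(\epsilon^2+D_r)^{1/2}$ gives

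$$\|\mathrm{diag}\,P\|_N\le C(\epsilon^2+D_r)^{1/2};$$

if this $h$ exceeds $1$, the bound is trivial.

Lemma 4, part (1), Jensen's inequality and Eq. (20) now give, for large $N$,

$$\epsilon^{3/2}E\le C\big(\epsilon^{5/2}(\epsilon+E)\big)^{3/4}.$$

Equivalently, $E/\epsilon\le C\epsilon^{1/8}(1+E/\epsilon)^{3/4}$. Hence $E=O(\epsilon^{9/8})$, and Eq. (15) proves (2). ∎

### 6.4 Proof of Theorem 5

Both $F_b$ and $w_b$ are monotone, so the limits in Lemma 5 are locally uniform in $u>0$. Fix $0<u_0<1/\gamma$. If $b\in\mathcal B$ and $\min\Lambda_b\ge-R\epsilon^{7/2}$, the zero of $w_b$ lies at $u=1/\gamma+o(1)$. By Eq. (12),

$$\min\Lambda_b=\Lambda_b(r_{u_0})-\Big(\frac{2\kappa}{3t}\int_{u_0}^{1/\gamma}u^{3/2}(1-\gamma u)\,du+o(1)\Big)\epsilon^{7/2}. \tag{21}$$

As $u_0\to0$, the integral term tends to $\mathcal C=8\kappa/(105\,t\,\gamma^{5/2})$. This is the constant in Eq. (7).

*Lower bound on $\Phi_+$.* Take $R>\mathcal C$. The vectors $b$ to which Eq. (21) does not apply contribute at most $5e^{-RN^2\epsilon^{7/2}}$ to $\mathcal P_{\rm stable}$, by Lemmas 3 and 5. For the others, $\Lambda_b(r_{u_0})\le0$ because $w_b<0$ up to $r_{u_0}$. Lemma 3 and the limit $u_0\to0$ give $\Phi_+\ge(\mathcal C-o(1))\epsilon^{7/2}$.

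*Upper bound on $\Phi_+$.* By Eq. (15), for $0\le u\le2/\gamma$ the integral term in Eq. (14) at $r=r_u$ is at least $-C_1u^{5/2}\epsilon^{7/2}$. The constant $C_1$ does not depend on $R$. This term vanishes for $r\le b_-$. It increases for $r\ge r_{2/\gamma}$, because its derivative $\frac1t\int_{b_-}^rX\rho_T$ is positive there, by Eq. (15) and the monotonicity of $X$.

Take $R>C_1(2/\gamma)^{5/2}$. With probability tending to one, Eq. (21) then applies, and $\Lambda_b(r_{u_0})\ge-2C_1u_0^{5/2}\epsilon^{7/2}$. The lower bound in Lemma 3 and the limit $u_0\to0$ give $\Phi_+\le(\mathcal C+o(1))\epsilon^{7/2}$. ∎

### 6.5 The flat initial condition

Take $a_i=1+\sigma(i-1)/N$ with $\sigma>0$. As observed in [2], the Itzykson–Zuber determinant is then a Vandermonde product. This gives

$$L(\theta)=\Big(1+\frac\sigma2\Big)\int\theta+\frac12\iint\ln\frac{\sinh\frac\sigma2(\theta(v)-\theta(v'))}{\frac\sigma2(\theta(v)-\theta(v'))}\,dv\,dv' .$$

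Every term of Eq. (6) is now explicit. The log-sinh interaction of [2] reappears, but it acts on the truncated positions $b\vee r$.

Assumption (B) holds at every zero of $x_-$, and elementary integrals give

$$x_-(T)=1+\frac\sigma2-\frac12\sqrt{\sigma^2+4T}-\frac{2\tau T}\sigma\,\mathrm{arsinh}\frac\sigma{2\sqrt T},$$

$$m_3=\frac{\sqrt{\sigma^2+4T}}{2T^2},\qquad\gamma=\tau+(1-\tau)\,\frac{2(\sigma^2+3T)}{3(\sigma^2+4T)} .$$

For independent interactions, $\tau=0$, we find $T_c=1+\sigma$ and

$$\Phi_+\sim\frac{4\,(2+\sigma)}{105\,\pi\,(1+\sigma)^{3/2}\,(1+\sigma+\sigma^2/3)^{5/2}}\ (T-T_c)^{7/2}\qquad(T\downarrow T_c).$$

The homogeneous system with the same mean rate has the larger threshold $(1+\sigma/2)^2$, in agreement with Theorem 4.

## 7 Conclusion

We have determined the exponential rate of the probability of stability in May's Gaussian model with bounded heterogeneous rates and $-1<\tau<1$, for real and complex interactions. The main tool is the identity (5), which turns a question about a non-normal matrix into one about a Hermitian matrix and its eigenvectors. Under assumption (B), heterogeneity changes the amplitude at the transition, through $m_2$, $m_3$ and $m_4$, but not the exponent $7/2$.

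Several cases are not covered. The symmetric point $\tau=1$ is excluded throughout, and the amplitude in Eq. (7) diverges there. Theorem 5 does not treat distributions with atoms or gaps, nor edges where the integral condition in (B) fails. For real interactions, we have proved that heterogeneity does not help only at the level of exponential rates. Whether Theorem 2 holds for real matrices at every $N$ remains open.

## Appendix A: Properties of the HCIZ measure

*Proof of Lemma 1.* We have $\mathbb E_\theta d=N\nabla L_N(\theta)$, and $L_N$ is convex and symmetric. Monotonicity of the gradient between $\theta$ and its image under the transposition $(ij)$ gives (1) when $\theta_i<\theta_j$. Symmetry gives it when $\theta_i=\theta_j$.

For a Hermitian matrix with fixed simple spectrum and Haar eigenvectors, the eigenvalues of the leading principal minors are uniform on the Gelfand–Tsetlin polytope [28]. The volume of this polytope is a constant times the Vandermonde product of the spectrum. The diagonal entries are differences of successive row sums of the pattern.

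Apply this to $U\,\mathrm{Diag}(\theta)\,U^*$. Up to a constant, $\Delta(\theta)e^{N^2L_N(\theta)}$ is the integral of the exponential of a linear form over the slice, at top row $\theta$, of the convex cone of patterns. Prékopa's theorem gives (2).

Now apply it to $U^*AU$, taking a limit if some $a_i$ coincide. The law of $d$ is a linear image of the uniform law on a convex set, so it is log-concave; compare [29]. It remains so after an exponential tilt.

Let $p$ be its density on the affine hull of its support $\mathcal S$, let $n\le N$ be the dimension of that hull, and let $\bar d$ be the mean. Fradelizi's inequality [30] states that $\sup p\le e^np(\bar d)$. By log-concavity, $p(\bar d+\delta(v-\bar d))\ge e^{-n}p(v)$ for every $v\in\mathcal S$. Integrating in $v$ shows that $\bar d+\delta(\mathcal S-\bar d)$ has probability at least $(\delta/e)^n$. Since $\mathcal S\subset[-K,K]^N$, this proves (3). ∎

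## Appendix B: The test function

We prove Eq. (17). Let $\omega=\omega(r)$ and $q(\xi)=(\xi-\omega)(\xi-\bar\omega)$. On $[a_-,a_+]$, $q$ is bounded above and away from zero. By the equality case in Eq. (2), $\chi=T\mu/q$ is a probability measure. Let $g_\chi$ be its resolvent and $\bar a_\chi$ its mean. Polynomial division gives

$$q(\xi)g_\chi(\xi)=\xi+\bar a_\chi-2\,\mathrm{Re}\,\omega+Tg_0(\xi).$$

Setting $\xi=\omega$ shows that $\bar a_\chi=d_*$. Hence

$$q(\xi)g_\chi(\xi)=\xi+Tg_0(\xi)-r . \tag{22}$$

We claim that $|g_\chi|$ is bounded away from zero near $[a_-,a_+]$ in the upper half-plane. At an interior point, its imaginary part has a nonzero limit. At an endpoint where the density is positive, it diverges logarithmically. At an endpoint where the density vanishes, Hölder continuity makes $g_\chi$ continuous, and its value there is the integral of a function of constant sign.

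The same argument applies at $(T_c,b_-(T_c))$, where $\omega=\xi_*$. By Eq. (22), $qg_\chi/T$ depends on the parameters only through the additive term $(\xi-r)/T$. So the bound is uniform for nearby $(T,r)$.

The Nevanlinna representation of $1/g_\chi$ therefore has an absolutely continuous measure, and Stieltjes inversion gives

$$\frac1{g_\chi(\xi)}=\xi-d_*-T\int\frac{f(a)\,\mu(da)}{\xi-a},\qquad f(a)=\frac1{q(a)\,|g_\chi(a+i0)|^2}.$$

The function $f$ is uniformly bounded, and locally Hölder on $(a_-,a_+)$. Take real parts on the interval and use Eq. (22). With $\mathrm{Pr}$ denoting the principal value, we obtain

$$(r-a)f(a)-T\,\mathrm{Pr}\!\int\frac{f(a)+f(a')}{a-a'}\,\mu(da')=d_*-a .$$

It remains to discretize this equation. Let $j/N$ tend to a point of $(0,1)$. Near that point, the quantile function of $\mu$ has a positive derivative, and both this derivative and $f$ are Hölder with some exponent $\vartheta>0$. Pairing $l=j+n$ with $l=j-n$ shows that the terms with $n\le\delta N$ contribute $O(\delta^\vartheta)$ to Eq. (17). The same bound holds for the corresponding part of the principal value. The remaining terms form a Riemann sum. Hence $e_j\to0$.

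Finally, the $a_j$ are separated by at least $c/N$, because the density of $\mu$ is bounded. By the Hilbert inequality of Montgomery and Vaughan [31], the matrix with off-diagonal entries $1/(a_j-a_l)$ and zero diagonal has operator norm at most $\pi N/c$. Thus $\|e\|_N$ is bounded. Together with the pointwise convergence, this gives $\frac1N\sum_j|e_j|\to0$. ∎
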